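\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Haus}{\mathcal{H}^{N-1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Existence of optimal drift controls in a regime-switching diffusion model:\\ the size of the exceptional set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a regime-switching diffusion in $\R^N$ with controlled drift and uncontrolled, possibly degenerate, volatility. Besides boundedness and Lipschitz conditions, we assume that the volatility, the terminal reward and the maximized Hamiltonian have Lipschitz gradients. No concavity in the state is assumed. We prove that an optimal control adapted to the given noise exists for all initial states outside a set of zero $(N-1)$-dimensional Hausdorff measure. The reason is that optimal trajectories can be chosen with bounded variation in the initial state. For $N\geq3$ the bound is sharp: the exceptional set can have Hausdorff dimension $N-1$.
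\end{abstract}

\section{Introduction}

Our purpose is to find out from which initial states a non-concave stochastic control problem has a solution. For a regime-switching diffusion, \citet{Don} shows that a solution of the Hamiltonian system is optimal when the maximized Hamiltonian and the terminal reward are concave in the state, following \citet{FOS}. She also identifies the adjoint processes when an optimal Markov control exists and the value function is of class $C^{1,3}$. Both results presuppose a control which is adapted to the given Brownian motion and Markov chain, as do the necessary conditions of \citet{LZ}.

We prove that, when only the drift is controlled, such a control exists for all initial states in $\R^N$ outside a set which is null for the Hausdorff measure $\Haus$. In place of concavity we ask that the maximized Hamiltonian have a Lipschitz gradient; the full assumptions are (A1)--(A3) below. The horizon is arbitrary and the noise may be degenerate. Conversely, if $N\geq3$ and $K\subset\R$ is any compact Lebesgue-null set, there is a problem in this class which has no optimal control from any point of $\{0\}\times K\times\R^{N-2}$. We do not treat controlled volatility or uniqueness.

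Compactness methods give optimal controls after the probability space has been enlarged \citep{ENJ,HL}. On the given space, the classical results need either a linear and concave structure \citep[Chapter 2]{YZ} or non-degenerate noise, which allows the closed-loop equation to be solved by the theorem of \citet{Ver}. The Hamiltonian system is likewise solved on arbitrary horizons under monotonicity \citep{PW} or non-degeneracy \citep{Del}. \citet{CR} exhibit equations without a strong solution which arise from the control of a martingale.

The closest earlier result is due to \citet{CS}. For additive noise and a random Hamiltonian whose quadratic part is $\frac12a|p|^2$, with $a$ a positive scalar, they obtain a unique optimal trajectory from Lebesgue-almost every initial state. This form makes the optimal drift one-sided Lipschitz. \citet{LS} solve equations with such drifts and state-independent noise, again from Lebesgue-almost every point. They point out that more general Hamiltonians lead to drifts outside the known theory of irregular flows. We allow these Hamiltonians and state-dependent noise, and we reduce the exceptional set for existence by a full dimension.

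The proof rests on a distortion inequality. If a tangent vector to the optimal flow is measured with the Hessian of the value function, then its squared length, divided by the expansion of volume, is a supermartingale up to lower-order terms. Since the total expansion of volume is bounded, the flow has bounded variation. The bound on volume is the usual consequence of semiconvexity, used in a similar way by \citet{CS} and \citet{CSS}.

Sections \ref{SECmodel} and \ref{SECproblem} describe the model and the problem. The existence theorem is proved in Section \ref{SECexist} and related to dynamic programming in Section \ref{SECdp}. Section \ref{SECexample} contains the example.

\section{The regime-switching diffusion model}\label{SECmodel}

Fix $T\in(0,\infty)$. Let $W$ be a $d$-dimensional Brownian motion and let $\alpha$ be an independent Markov chain on a finite set $I$, with generator $(g_{ij})$ and $\alpha(0)=i_0$. Let $\{\F_t\}$ be the completed filtration which they generate. It is right-continuous and $\F_0$ is trivial.

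For $i\neq j$, let $M_{ij}$ be the martingale obtained by compensating the number of jumps from $i$ to $j$ with the intensity $\lambda_{ij}(t):=g_{ij}\mathbf 1_{\{\alpha(t_-)=i\}}$. Every square-integrable $\{\F_t\}$-martingale is a constant plus stochastic integrals with respect to $W$ and the $M_{ij}$.

\section{The control problem}\label{SECproblem}

Let $U$ be a compact subset of a Euclidean space. An \emph{admissible control} is an $\{\F_t\}$-progressive process $u$ with values in $U$. The state $X(t)\in\R^N$ satisfies
\begin{equation}\label{EQstate}
\ud X(t)=b(t,X(t),u(t),\alpha(t))\ud t+\sigma(t,X(t),\alpha(t))\ud W(t),\qquad X(0)=x,
\end{equation}
and the performance criterion is
\[
J(x;u):=\E\left(\int_0^Tf(t,X(t),u(t),\alpha(t))\ud t+h(X(T),\alpha(T))\right).
\]
An admissible control is \emph{optimal} if it attains $V(x):=\sup_uJ(x;u)$. We write $V(t,x,i)$ for the value of the problem started from $(x,i)$ at time $t$. The maximized Hamiltonian is
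\[
H(t,x,i,p):=\max_{u\in U}\{f(t,x,u,i)+b(t,x,u,i)\cdot p\}.
\]
All data are Borel, and the following assumptions hold uniformly in the variables not mentioned.
\begin{enumerate}
\item[(A1)] The functions $b$ and $f$ are Lipschitz in $x$, and $b$ and $\max_uf$ are bounded.
\item[(A2)] The functions $\sigma$ and $h$ are bounded, and their $x$-derivatives are bounded and Lipschitz in $x$.
\item[(A3)] The function $H$ is differentiable in $(x,p)$, and for each $R$ its gradient is Lipschitz on $\R^N\times\{|p|\leq R\}$.
\end{enumerate}
We also take $b$ and $f$ to be continuous in $u$ for each $(t,x,i)$. Then $V$ is finite and Lipschitz in $x$, $\nabla_pH$ is bounded, and $|H|+|\nabla_xH|\leq C(1+|p|)$.

\begin{rmk}
Suppose that $U$ is convex, $b$ is affine in $u$, $f$ is uniformly strongly concave in $u$, and both have bounded first and second derivatives in $(x,u)$. Then the maximizer is Lipschitz in $(x,p)$ for bounded $p$, and (A3) follows from the envelope theorem. The control need not act on every coordinate.
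\end{rmk}

Let $\sigma_m$ be the columns of $\sigma$. The \emph{Hamiltonian system}, in square-integrable adapted processes $(X,p,q,\eta)$, is
\begin{equation}\label{EQham}
\left\{\begin{aligned}
\ud X&=\nabla_pH\ud t+\sigma\ud W,\qquad X(0)=x,\\
\ud p&=-\Big(\nabla_xH+\sum_m(D\sigma_m)^\top q_m\Big)\ud t+\sum_mq_m\ud W_m+\sum_{i\neq j}\eta_{ij}\ud M_{ij},\\
p(T)&=\nabla h(X(T),\alpha(T)),
\end{aligned}\right.
\end{equation}
with coefficients evaluated at $(t,X(t),\alpha(t),p(t))$. Fix a Borel maximizer $\hat u(t,x,i,p)$ in the definition of $H$. At a maximizer we have $b=\nabla_pH$ and $f=H-p\cdot\nabla_pH$. Hence a solution of (\ref{EQham}) yields the admissible control
\begin{equation}\label{EQcontrol}
u(t):=\hat u(t,X(t),\alpha(t),p(t)),
\end{equation}
whose state process is $X$ and whose reward is
\begin{equation}\label{EQreward}
J(x;u)=\E\left(\int_0^T(H-p\cdot\nabla_pH)\ud t+h(X(T),\alpha(T))\right).
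\end{equation}

\section{Existence of an optimal control}\label{SECexist}

Put $w(x):=\exp(-\sqrt{1+|x|^2})$. We regard a pair $\Xi=(X,p)$ as an element of the separable Banach space $\BB$ of processes with finite norm
\[
\|\Xi\|:=\E\int_0^T|\Xi(t)|\ud t+\E|\Xi(T)|.
\]

\begin{thm}[Existence]\label{THMmain}
Assume (A1)--(A3). For $\Haus$-almost every $x\in\R^N$, the system (\ref{EQham}) has a solution for which (\ref{EQcontrol}) is an optimal control. The pairs $\Xi(x)=(X,p)$ can be chosen Lebesgue measurable in $x$ and such that
\begin{equation}\label{EQbv}
\int_{\R^N}\|\Xi(x+z)-\Xi(x)\|\,w(x)\ud x\leq C|z|,\qquad|z|\leq1.
\end{equation}
\end{thm}

In particular, an optimal control exists from almost every point of any Lipschitz hypersurface, and from every point if $N=1$. The proof needs estimates for a regularized problem and a lemma on maps of bounded variation, which we give first.

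Let $\nu_n:=4^{-n}$. Mollify $\sigma$ and $h$ in $x$, and $H$ in $(x,p)$, at scale $\nu_n$ to obtain $\sigma_n$, $h_n$ and $H_n$. Multiply $H_n$ by a smooth cut-off in $p$ which equals one on $\{|p|\leq R+1\}$, where $R$ is fixed below. Consider the system
\begin{equation}\label{EQhjb}
\partial_tV_n+\tfrac12\tr\big((\sigma_n\sigma_n^\top+\nu_n^2\Id)D^2V_n\big)+H_n(t,x,i,\nabla V_n)+\sum_jg_{ij}V_n(t,x,j)=0,\qquad V_n(T)=h_n.
\end{equation}
It is semilinear and uniformly parabolic, and its data have bounded derivatives of all orders in $(x,p)$. It therefore has a unique solution whose $x$-derivatives of all orders are bounded and Lipschitz in $t$, and the solution is equally smooth in any parameter on which the data depend smoothly. This is standard: the mild form of (\ref{EQhjb}) is a contraction in $C^1_b$, and each higher derivative solves a linear system. See \citet{KP} for the linear theory with coefficients measurable in time. It\^o's formula applies to such functions.

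On a product extension of the probability space take independent $N$-dimensional Brownian motions $B_1,B_2,\ldots$, and enlarge $\BB$ accordingly. Define $\Xi_n(x):=(X_n,p_n)$ by $X_n(0)=x$ and
\begin{equation}\label{EQflow}
\ud X_n=\nabla_pH_n(t,X_n,\alpha,p_n)\ud t+\sigma_n(t,X_n,\alpha)\ud W+\nu_n\ud B_n,\qquad p_n:=\nabla V_n(t,X_n,\alpha).
\end{equation}
The map $\Xi_n:\R^N\to\BB$ is continuously differentiable.

\begin{prop}\label{PROPest}
There are constants $R$ and $C$, independent of $n$, such that
\begin{gather}
|\nabla V_n|\leq R,\qquad D^2V_n\geq-C\,\Id,\qquad|V_{n+1}-V_n|\leq C\nu_n,\label{EQapriori}\\
\int\sum_k\|\partial_{x_k}\Xi_n\|\,w\ud x\leq C,\qquad\int\|\Xi_{n+1}-\Xi_n\|\,w\ud x\leq C\sqrt{\nu_n},\label{EQvariation}\\
\int\PP(X_n(t)\in O)\,w(x)\ud x\leq C|O|\quad\text{for all $t$ and all open }O\subset\R^N.\label{EQdensity}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: joining two consecutive problems.} Fix $n$. For $\theta\in[0,\nu_n]$ put $s:=\theta/\nu_n$, $y:=(x,\theta)$ and
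\begin{gather*}
\tilde H:=(1-s)H_n+sH_{n+1},\qquad\tilde h:=(1-s)h_n+sh_{n+1},\\
\varsigma:=\big((1-s)\sigma_n+s\sigma_{n+1},\ (1-s)\nu_n\Id,\ s\nu_{n+1}\Id\big),\qquad\tilde W:=(W,B_n,B_{n+1}).
\end{gather*}
Let $v(t,y,i)$ solve (\ref{EQhjb}) with data $\tilde H$, $\tilde h$ and diffusion matrix $\varsigma\varsigma^\top$. It equals $V_n$ at $\theta=0$ and $V_{n+1}$ at $\theta=\nu_n$. We treat $\theta$ as a state coordinate which never moves, padding vectors and matrices with zeros. Thus $Y=(X,\theta)$ solves
\[
\ud Y=\nabla_p\tilde H(t,Y,\alpha,\nabla_xv)\ud t+\sum_m\varsigma_m\ud\tilde W_m.
\]
Consecutive mollifications of a function with Lipschitz gradient differ by $O(\nu_n)$ in $C^1$. Hence $\varsigma$, $\tilde h$ and their first two $y$-derivatives are bounded by $C$. Also $|\nabla_y\tilde H|\leq C(1+|p|)$. These constants depend on neither $n$ nor $R$. On $\{|p|\leq R\}$ the function $\tilde H$ is convex in $p$, and its first two derivatives in $(y,p)$ are bounded independently of $n$. For fixed $n$ all coefficients are bounded, so the local martingales below are martingales.

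\step{Step 2: first derivatives.} Along $Y$, started from any time, point and regime, put $P:=\nabla_yv$, $S:=D_y^2v$ and $q_m:=S\varsigma_m$. Differentiating the equation for $v$ and applying It\^o's formula gives
\begin{equation}\label{EQP}
\ud P=-\Big(\nabla_y\tilde H+\sum_m(D\varsigma_m)^\top q_m\Big)\ud t+\sum_mq_m\ud\tilde W_m+\sum_{i\neq j}\big(\nabla_yv(t,Y,j)-\nabla_yv(t,Y,i)\big)\ud M_{ij}.
\end{equation}
If $\ud Z=\sum_mD\varsigma_mZ\ud\tilde W_m$, then $P\cdot Z$ has drift $-\nabla_y\tilde H\cdot Z$. Starting $Z$ from unit vectors, we get
\[
\sup|\nabla_yv(t)|\leq C+C\int_t^T\big(1+\sup|\nabla_yv(r)|\big)\ud r.
\]
Gronwall's lemma bounds $|\nabla_yv|$ independently of $n$ and of the cut-off. We take $R$ to be this bound, which proves the first and third inequalities in (\ref{EQapriori}). By (\ref{EQP}), the drift of the bounded process $|P|^2$ is at least $\frac12|q|^2-C$. Therefore, for every stopping time $\tau$,
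\begin{equation}\label{EQbmo}
\E\left(\int_\tau^T|q|^2\ud t\,\Big|\,\tilde\F_\tau\right)\leq C,
\end{equation}
where $\{\tilde\F_t\}$ is the enlarged filtration.

\step{Step 3: second derivatives.} Put $G:=D_p^2\tilde H$, so that $0\leq G\leq C\,\Id$. For $\lambda\in\{0,1\}$, let $Z$ start from a unit vector $e\in\R^{N+1}$ and solve
\[
\ud Z=(\tilde H_{py}+\lambda GS)Z\ud t+\sum_mD\varsigma_mZ\ud\tilde W_m.
\]
Let $\mathcal L$ be the space-time generator of $(Y,\alpha)$. Differentiating the equation for $v$ twice in a fixed direction $z$ gives
\begin{align*}
0={}&\mathcal L(\partial_z^2v)+\sum_m\Big(2D^3v(z,\varsigma_m,\partial_z\varsigma_m)+S(\partial_z\varsigma_m,\partial_z\varsigma_m)+q_m\cdot\partial_z^2\varsigma_m\Big)\\
&+\tilde H_{yy}(z,z)+2S(z,\tilde H_{py}z)+G(Sz,Sz).
\end{align*}
By It\^o's formula, the drift of $S(Z,Z)$ is the value at $z=Z$ of
\[
\mathcal L(\partial_z^2v)+\sum_m\Big(2D^3v(z,\varsigma_m,\partial_z\varsigma_m)+S(\partial_z\varsigma_m,\partial_z\varsigma_m)\Big)+2S(z,\tilde H_{py}z)+2\lambda G(Sz,Sz).
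\]
Subtracting, we find
\begin{equation}\label{EQdrift}
\text{drift of }S(Z,Z)=(2\lambda-1)\,G(SZ,SZ)+O\big((1+|q|)|Z|^2\big).
\end{equation}
Take $\lambda=0$. Then $\E\sup|Z|^4\leq C$, and (\ref{EQbmo}) and (\ref{EQdrift}) show that the initial value $S(e,e)$ is at least $\E D^2\tilde h(Z(T),Z(T))-C\geq-C$. So for some $C_0$ independent of $n$,
\[
\Sigma:=D^2_yv+C_0\Id\geq\Id\quad\text{everywhere}.
\]
This completes the proof of (\ref{EQapriori}).

\step{Step 4: the distortion inequality.} Now start from time $0$ in regime $i_0$ and take $\lambda=1$, so that $Z=\partial_eY$. Put
\[
Q:=\Sigma(Z,Z),\qquad A(t):=\exp\Big(-\int_0^t\tr(G\Sigma)\ud r\Big).
\]
We claim that
\begin{equation}\label{EQdistortion}
\E\big(A(t)Q(t)\big)\leq C\,Q(0),\qquad t\in[0,T].
\end{equation}
The drift of $|Z|^2$ is $2G(Z,SZ)+O(|Z|^2)$. By (\ref{EQdrift}), the drift of $Q$ is therefore $G(\Sigma Z,\Sigma Z)+O((1+|q|)|Z|^2)$. The largest eigenvalue of $\Sigma^{1/2}G\Sigma^{1/2}$ is at most its trace, so
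\begin{equation}\label{EQtrace}
G(\Sigma Z,\Sigma Z)\leq\tr(G\Sigma)\,Q.
\end{equation}
With $\zeta:=A|Z|^2$, it follows that
\[
\E(AQ)(t)\leq Q(0)+C\,\E\int_0^t(1+|q|)\zeta\ud r.
\]
Let $\zeta^*(t):=\sup_{r\leq t}\zeta(r)$ and $\tau_c:=\inf\{r:\zeta(r)>c\}$. By (\ref{EQbmo}),
\[
\E\int_0^t(1+|q|)\zeta\ud r\leq\int_0^\infty\E\Big(\mathbf 1_{\{\tau_c<t\}}\int_{\tau_c}^t(1+|q|)\ud r\Big)\ud c\leq C\,\E\zeta^*(t).
\]
To estimate $\zeta^*$, note that the Cauchy--Schwarz inequality and (\ref{EQtrace}) give
\[
2G(Z,\Sigma Z)\leq\tr(G\Sigma)|Z|^2+CQ.
\]
Hence the drift of the continuous process $\zeta$ is at most $CAQ$. Its diffusion coefficient is bounded by $C\zeta$, and $\zeta\leq AQ$. The Burkholder--Davis--Gundy and Young inequalities give
\[
\E\zeta^*(t)\leq1+\tfrac12\E\zeta^*(t)+C\int_0^t\E(AQ)\ud r.
\]
Combining these bounds with $Q(0)\geq1$ and Gronwall's lemma proves (\ref{EQdistortion}).

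\step{Step 5: the expansion of volume.} Fix $\theta$ and condition on the path of $\alpha$. For smooth $\varphi\geq0$ which is bounded together with its derivatives, we claim that
\begin{equation}\label{EQvolume}
\int\E\big(A(t)^{-1}\varphi(X(t))\,\big|\,\alpha\big)\,w(x)\ud x\leq C\int\varphi\,w\ud x.
\end{equation}
Let $\beta(r,x)$ be the drift of $X$, let $a:=\varsigma\varsigma^\top$ and let $c:=\tr(G\Sigma)$. Both $\beta$ and $c-\operatorname{div}\beta$ are bounded independently of $n$. By the Feynman--Kac formula, the conditional expectation in (\ref{EQvolume}) is $\psi(0,x)$, where $\psi\geq0$ solves
\[
\partial_r\psi+\tfrac12\tr(aD^2\psi)+\beta\cdot\nabla\psi+c\psi=0,\qquad\psi(t)=\varphi.
\]
Since $|\nabla w|+|D^2w|\leq Cw$, integration by parts gives
\[
\frac{\mathrm d}{\mathrm dr}\int\psi w\ud x=-\int\psi\Big(\tfrac12\sum_{k,l}\partial_k\partial_l(a_{kl}w)-\beta\cdot\nabla w+(c-\operatorname{div}\beta)w\Big)\ud x\geq-C\int\psi w\ud x.
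\]
This proves (\ref{EQvolume}). As $A\leq1$, monotone approximation gives (\ref{EQdensity}).

\step{Step 6: conclusion.} Let $\Delta:=\Delta_xv+NC_0\geq1$ be the trace of the $x$-block of $\Sigma$. One integration by parts and the gradient bound give $\int\Delta\,w\ud x\leq C$ for every $(t,\theta,i)$. Put $p:=\nabla_xv(t,Y,\alpha)$. Then $\partial_ep$ is the $x$-part of $\Sigma Z-C_0Z$. Since $|(\Sigma Z)_k|^2\leq\Sigma_{kk}Q$ and $|Z|^2\leq Q$, we have $|\partial_e(X,p)|\leq C(\Delta Q)^{1/2}$. By (\ref{EQdistortion}) and (\ref{EQvolume}), for each $t$,
\begin{align*}
\int\E|\partial_e(X,p)(t)|\,w\ud x&\leq C\Big(\int\E(AQ)\,w\ud x\Big)^{1/2}\Big(\int\E(A^{-1}\Delta)\,w\ud x\Big)^{1/2}\\
&\leq C\Big(\int\big(\partial_e^2v(0,x,\theta,i_0)+C_0\big)\,w\ud x\Big)^{1/2}.
\end{align*}
If $e$ is one of the $x$-directions, the last integral is bounded, which gives the first part of (\ref{EQvariation}). If $e$ is the $\theta$-direction, we integrate over $\theta\in[0,\nu_n]$ and use the Cauchy--Schwarz inequality together with $\int_0^{\nu_n}\partial_\theta^2v\ud\theta\leq2R$. This gives the second part.
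\end{proof}

Bounded sets in $\BB$ are not relatively compact, so optimal trajectories from nearby points need not have a limit. The next lemma shows that bounded variation restores enough compactness.

\begin{lem}\label{LEMbv}
Let $\BB$ be a separable Banach space. Let $\Xi_n:\R^N\to\BB$ be $C^1$ maps such that $\gamma_n:=\sum_k\|\partial_k\Xi_n\|$ is bounded in $L^1_{\mathrm{loc}}$. Suppose that $\Xi_n\to\Xi$ at each point of a set $\mathcal G$ of full Lebesgue measure. Then, for $\Haus$-almost every $x$, there are $x_k\in\mathcal G$ such that $x_k\to x$ and $\Xi(x_k)$ converges in $\BB$.
\end{lem}

\begin{proof}
Let $E$ be the set of points for which the conclusion fails. On almost every line parallel to a coordinate axis, $\mathcal G$ has full measure and, by Fatou's lemma, $\liminf_n\int\gamma_n<\infty$ on bounded segments. On such a line the restriction of $\Xi$ to $\mathcal G$ has locally finite variation, so it has one-sided limits at every point. For $N=1$ this shows that $E$ is empty. For $N\geq2$ it shows that the projections of $E$ on the coordinate hyperplanes are null. Hence $E$ meets each $C^1$ hypersurface in an $\Haus$-null set.

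For $N\geq2$ we use three classical facts.
\begin{enumerate}
\item[(a)] A real function $g\in BV_{\mathrm{loc}}$ has a Borel approximate limit $\tilde g$ outside a Borel set $S_g$ which is covered, up to an $\Haus$-null set, by countably many $C^1$ hypersurfaces. The measure $|Dg|$ vanishes on Borel sets of finite $\Haus$-measure which are disjoint from $S_g$ \citep[3.64, 3.78 and 3.92]{AFP}.
\item[(b)] If $g\in BV$ has compact support and $t>0$, then $\{\tilde g>t\}$ is covered by balls whose radii satisfy $\sum r_j^{N-1}\leq C_N|Dg|(\R^N)/t$. This is the boxing inequality \citep[Section 5.9]{Zie}, applied to a level set chosen by the coarea formula.
\item[(c)] A Borel set of positive $\Haus$-measure contains a compact set of positive finite $\Haus$-measure \citep[Theorem 4.10]{Fal}.
\end{enumerate}
Along a subsequence, $\gamma_n\ud x$ converges vaguely to a Radon measure $\mu$. Take a dense sequence $(\xi_j)$ in $\BB$ and put
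\[
g_m(x):=1\wedge\min_{j\leq m}\|\Xi(x)-\xi_j\|.
\]
The same expression formed with $\Xi_n$ has gradient bounded by $\gamma_n$. Hence $g_m\in BV_{\mathrm{loc}}$ and $|Dg_m|\leq\mu$. Also $g_m\downarrow0$ on $\mathcal G$. Put $S:=\bigcup_mS_{g_m}$. By (a) and the first paragraph, $\Haus(E\cap S)=0$.

For $t>0$ let $E_t:=\{x\notin S:\tilde g_m(x)>t\text{ for all }m\}$. Let $K\subset E_t$ be compact with $\Haus(K)<\infty$. By (a), $|Dg_m|(K)=0$ for all $m$. Given $\varepsilon>0$, choose an open set $O\supset K$ with $\mu(O\setminus K)<\varepsilon$, and $\chi\in C_c^1(O;[0,1])$ equal to one near $K$. For large $m$,
\[
|D(\chi g_m)|(\R^N)\leq\mu(O\setminus K)+\int|\nabla\chi|\,g_m\ud x<2\varepsilon.
\]
As $\varepsilon$ is arbitrary, (b) gives $\Haus(K)=0$. By (c), $\Haus(E_t)=0$.

It remains to consider a point $x\notin S$ with $\inf_m\tilde g_m(x)=0$. Choose $x_k\in\mathcal G$ with $|x_k-x|<1/k$ and $|g_m(x_k)-\tilde g_m(x)|<1/k$ for all $m\leq k$. For each $t\in(0,1)$ there is an $m$ such that all but finitely many $\Xi(x_k)$ lie within distance $t$ of $\{\xi_1,\ldots,\xi_m\}$. So the sequence is totally bounded, and a subsequence converges.
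\end{proof}

\begin{proof}[Proof of Theorem \ref{THMmain}]
By (\ref{EQvariation}), the set $\mathcal G$ on which $\sum_n\|\Xi_{n+1}(x)-\Xi_n(x)\|<\infty$ has full measure. On it define $\Xi(x)=(X,p):=\lim_n\Xi_n(x)$. The bound (\ref{EQbv}) follows from (\ref{EQvariation}) and Fatou's lemma.

Fix $x\in\mathcal G$. Let $\bar\Xi_{n+1}$ be obtained from $\Xi_{n+1}(x)$ by integrating out $B_{n+1}$. It is $\{\F_t\}$-progressive. Since $\Xi_n(x)$ does not depend on $B_{n+1}$, Jensen's inequality gives
\[
\|\Xi_n(x)-\bar\Xi_{n+1}\|\leq\|\Xi_n(x)-\Xi_{n+1}(x)\|\to0.
\]
So $(X,p)$ has an $\{\F_t\}$-progressive version, and the auxiliary noise has disappeared.

The coefficients in (\ref{EQflow}) converge boundedly in measure, so $X$ has a continuous version which solves the forward equation in (\ref{EQham}). Let $(\tilde p,q,\eta)$ solve, in the filtration $\{\F_t\}$, the linear backward equation obtained from (\ref{EQham}) by treating $\nabla_xH$, $D\sigma_m$ and the terminal value as given. By (\ref{EQP}), $p_n$ solves an equation of the same form with an additional orthogonal martingale, and its data converge boundedly in measure. Call its integrands $q^n$ and $\eta^n$. It\^o's formula for $|p_n-\tilde p|^2$ and Gronwall's lemma give
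\begin{equation}\label{EQbsde}
\sup_t\E|p_n(t)-\tilde p(t)|^2+\E\int_0^T\Big(|q^n-q|^2+\sum_{i\neq j}|\eta^n_{ij}-\eta_{ij}|^2\lambda_{ij}\Big)\ud t\to0.
\end{equation}
Thus $p=\tilde p$ in $\BB$, and (\ref{EQham}) holds.

Let $u$ be the control (\ref{EQcontrol}). By It\^o's formula and (\ref{EQreward}),
\[
V_n(0,x,i_0)=\E\left(\int_0^T(H_n-p_n\cdot\nabla_pH_n)\ud t+h_n(X_n(T),\alpha(T))\right)\to J(x;u).
\]
Given any admissible $u'$, solve (\ref{EQstate}) with control $u'$ and with noise $\sigma_n\ud W+\nu_n\ud B_n$. This changes the state by $O(\nu_n)$ in $L^2$. Apply It\^o's formula to $V_n$ along the new state and use $H_n\geq f+b\cdot p-C\nu_n$ for $|p|\leq R$. We obtain $V_n(0,x,i_0)\geq J(x;u')-C\nu_n$. Hence $u$ is optimal, and $V_n(0,x,i_0)\to V(x)$.

Finally, by Lemma \ref{LEMbv}, for $\Haus$-almost every $x$ there are $x_k\in\mathcal G$ with $x_k\to x$ and $\Xi(x_k)$ convergent. The limiting argument just given shows that the limit solves (\ref{EQham}) with initial state $x$. By (\ref{EQreward}) its reward is $\lim_kV(x_k)=V(x)$.
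\end{proof}

\section{Connection to dynamic programming}\label{SECdp}

The formulas of \citet[Theorem 5.1]{Don} for $p$ and $\eta$ hold along the trajectories just constructed, without a smoothness assumption on $V$.

\begin{thm}
Assume (A1)--(A3). For Lebesgue-almost every $x$, the solution constructed above has the following property. For $\ud t\otimes\ud\PP$-almost every $(t,\omega)$, each $V(t,\cdot,j)$ is differentiable at $X(t)$, and
\[
p(t)=\nabla V(t,X(t),\alpha(t)),\qquad\eta_{ij}(t)=\nabla V(t,X(t),j)-\nabla V(t,X(t),i)\quad\text{if }\lambda_{ij}(t)>0.
\]
In particular, (\ref{EQcontrol}) is then a Markov control.
\end{thm}

\begin{proof}
The last proof applies to any initial time and regime. Together with (\ref{EQapriori}), it shows that $V_n\to V$ uniformly. By (\ref{EQdensity}) and Fatou's lemma,
\[
\int\E\int_0^T\mathbf 1_O(t,X(t))\ud t\,w(x)\ud x\leq C|O|
\]
for open $O\subset[0,T]\times\R^N$, and hence for all Borel $O$. Rademacher's theorem now gives the differentiability statement. For $x\in\mathcal G$ we have $X_n(t)\to X(t)$ almost everywhere. Since the $V_n$ are uniformly semiconvex, $\nabla V_n(t,X_n(t),j)\to\nabla V(t,X(t),j)$ wherever the latter exists. The formulas follow from (\ref{EQflow}), (\ref{EQP}) and (\ref{EQbsde}).
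\end{proof}

\section{Example: an exceptional set of codimension one}\label{SECexample}

\begin{thm}[Sharpness]\label{THMsharp}
Let $N\geq3$ and let $K\subset\R$ be compact and Lebesgue-null. There is a problem satisfying (A1)--(A3) which has no optimal control for any initial state in $\{0\}\times K\times\R^{N-2}$. In particular, the exceptional set can have Hausdorff dimension $N-1$.
\end{thm}

We prescribe the value function at a sequence of times decreasing to zero, and recover the cost from the formula of \citet{Hop}. The two controlled coordinates of the adjoint process are made to pass a phase back and forth. This phase obeys the recursion of \citet{Tsi}, which has no adapted solution.

\begin{proof}
The last assertion follows by taking $K$ of Hausdorff dimension one. It suffices to treat $N=3$, since idle coordinates can be added. Write the state as $(x,y)\in\R^2\times\R$, take $T=1$ and put $\tau_n:=2^{-n-1}$ and $\delta_n:=2^{-n}/100$. The data will not depend on the regime. A star denotes the convex conjugate in $x$.

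\step{Step 1: making $K$ a set of critical values.} Choose continuous $\psi_j:\R\to[0,1]$ which equal one on $K$, vanish at distance $1/j$ or more from $K$, and have integral at most $2^{-j}$. Then $\psi:=1+\sum_j\psi_j$ is locally integrable, continuous into $[1,\infty]$, and infinite exactly on $K$. Put
\[
\Psi(x):=\int_0^x\psi,\qquad\gamma:=1/(\psi\circ\Psi^{-1}),\qquad K':=\Psi(K).
\]
The function $\gamma:\R\to[0,1]$ is continuous, vanishes on $K'$, and equals one outside a bounded set. Define $g$ by $g''=\gamma$ and $g(0)=g'(0)=0$. A change of variables gives $g'=\Psi^{-1}$.

\step{Step 2: oscillating terms.} For $n\geq1$ let $s_n$ be smooth, odd and of period one, with $s_n(z)=z$ for $|z|\leq\frac12-2^{-n-1}$. Put $\lambda_1:=1$, $\lambda_2:=\sqrt2$, $\Phi_0:=0$ and
\[
\Phi_n(z,y):=\kappa_n\,s_n(z_1+\lambda_1\omega_ny)\,s_n(z_2+\lambda_2\omega_ny).
\]
Choose $\kappa_n\in(0,1)$ so that $|\Phi_n|$, $|\nabla_zΦ_n|$ and $|D_z^2\Phi_n|$ are at most $\delta_n/4$. Then choose $\omega_n>0$ so large that $\omega_n^2\tau_n\geq n$ and
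\begin{equation}\label{EQaverage}
|\E\nabla_z\Phi_n(z,y+W_1(\tau_n))|\leq2^{-n}\kappa_n\quad\text{for all }z,y.
\end{equation}
This is possible because the Fourier series of $\nabla_z\Phi_n$ converges absolutely and all its frequencies $(j+\sqrt2\,l)\omega_n$ in $y$ are non-zero.

\step{Step 3: scales.} Let $a(n):=2$ for even $n$ and $a(n):=1$ for odd $n$. We choose numbers $\ell_{n,k}>0$, for $n\geq0$ and $k=1,2$, such that $(1+\|\Phi_n\|_{C^2})\ell_{n,k}\leq2^{-n}$ and
\begin{equation}\label{EQlink}
\ell_{n-1,k}=\kappa_n\ell_{n,k},\qquad\sum_{m>n}\ell_{m,k}\leq2^{-n}\ell_{n-1,k}\qquad\text{when }n\geq1,\ k=a(n-1).
\end{equation}
For each $k$ the equalities tie the terms only in disjoint pairs. So (\ref{EQlink}) can be met with all terms below any prescribed positive bounds.

First choose the $\ell_{n,1}$. Then put $r_{0,2}:=1$ and
\[
r_{n,2}:=\tfrac12r_{n-1,2}\min\{1,\kappa_n\ell_{n,1}/\ell_{n-1,1}\}^2,\qquad\gamma_n:=\max\{r_{n,2},(1+2^{-n})\gamma\}.
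\]
Define $g_n$ by $g_n''=\gamma_n$ and $g_n(0)=g_n'(0)=0$. Let $\chi_n:\R\to[0,1]$ be smooth, equal to one near $g_n'(K')$, and compactly supported in $g_n'(\{2\gamma<r_{n,2}\})$. Next choose the $\ell_{n,2}$ so small that $\ell_{0,2}\leq\ell_{0,1}$ and
\begin{enumerate}
\item[(i)] the first two derivatives of $z\mapsto\chi_n(r_{n,2}\ell_{n,2}z)$ are bounded by one;
\item[(ii)] $|\gamma_n(p')/\gamma_n(p)-1|\leq\delta_n$ whenever $|p-p'|\leq\ell_{n,2}$;
\item[(iii)] $\chi_n=1$ near $g_n'(p)$, and hence $\gamma_n(p)=r_{n,2}$, whenever $\operatorname{dist}(p,K')\leq2\sum_{m\geq n}\ell_{m,2}$.
\end{enumerate}
Finally define $\varepsilon_n$ and $r_{n,1}$ by
\[
\varepsilon_n=r_{n,2}\ell_{n,2}^2=r_{n,1}\ell_{n,1}^2.
\]
By (\ref{EQlink}), $\ell_{n,2}\leq\ell_{n-1,2}/\kappa_n$ for all $n\geq1$. Thus $r_{0,k}\leq1$ and $r_{n,k}\leq\frac12r_{n-1,k}$ for both $k$. The matrices $\Lambda_n(p):=\operatorname{diag}(r_{n,1},\gamma_n(p_2))\leq2\,\Id$ therefore satisfy
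\begin{equation}\label{EQLambda}
2^{-n-1}\Lambda_{n-1}\leq\Lambda_{n-1}-\Lambda_n\leq C2^{-n}\Id.
\end{equation}

\step{Step 4: the control problem.} Define convex functions $Q_n$ on $\R^2$ by $Q_n^*(p):=\frac12r_{n,1}p_1^2+g_n(p_2)$. With $z_k:=x_k/(r_{n,k}\ell_{n,k})$, put
\begin{align*}
e_n(x,y)&:=\varepsilon_n\chi_n(x_2)\Phi_n(z,y),&F_n&:=Q_n+e_n,\\
\bar e_n(x,y)&:=\E\,e_n(x,y+W_1(\tau_n)),&\bar F_n&:=Q_n+\bar e_n.
\end{align*}
On the support of $\chi_n$ we have $D_z^2Q_n=\varepsilon_n\Id$. By (i), for $F=F_n$ or $F=\bar F_n$,
\begin{equation}\label{EQpert}
|F-Q_n|\leq\varepsilon_n,\qquad|\partial_{x_k}(F-Q_n)|\leq\ell_{n,k},\qquad(1-\delta_n)D^2Q_n\leq D_x^2F\leq(1+\delta_n)D^2Q_n.
\end{equation}
Inverting the Hessian and using (ii) gives $(1-3\delta_n)\Lambda_n\leq D_p^2F^*\leq(1+3\delta_n)\Lambda_n$. For $n\geq1$ define
\[
\Theta_n(y,p):=\bar F_{n-1}^*(p,y)-F_n^*(p,y).
\]
By (\ref{EQLambda}),
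\[
2^{-n-2}\Lambda_{n-1}\leq D_p^2\Theta_n\leq C2^{-n}\Id.
\]
The derivatives $F_y$, $F_{yy}$ and $F_{xy}$ are $O(2^{-n})$ by the choice of the $\ell_{n,k}$. Moreover $F^*_y=-F_y$, $F^*_{py}=-F^*_{pp}F_{xy}$ and $F^*_{yy}=-F_{yy}+F^*_{pp}(F_{xy},F_{xy})$. With (\ref{EQpert}), this gives
\[
|\Theta_n(y,0)|+|\nabla_p\Theta_n(y,0)|+|\partial_y\Theta_n|+|\partial_y^2\Theta_n|+|\Lambda_{n-1}^{-1/2}\partial_y\nabla_p\Theta_n|\leq C2^{-n}.
\]
So the second derivatives of $\Theta_n/\tau_n$ are bounded uniformly in $n$. The same formulas for conjugates show that
\[
L_n(y,u):=\sup_p\{p\cdot u-\Theta_n(y,p)/\tau_n\}
\]
has its first two $y$-derivatives bounded uniformly in $n$.

Call $[2^{-n},2^{-n+1})$ the $n$th period. Let $U$ be the closed disc of radius $\rho$ about the origin, and set
\[
\begin{array}{llll}
\ud X=0,&\ud Y=\ud W_1,&f=0&\text{in the first half of the $n$th period},\\
\ud X=u\ud t,&\ud Y=0,&f=-L_n(y,u)&\text{in the second half}.
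\end{array}
\]
Let $h$ be $Q_0\geq0$ multiplied by a smooth cut-off with values in $[0,1]$ which equals one on $\{|x|\leq\rho\}$. The radius $\rho$ is chosen in Step 5. In the second half of the $n$th period,
\[
H=\max_{|u|\leq\rho}\{p\cdot u-L_n(y,u)\}=\min_{p'\in\R^2}\{\Theta_n(y,p-p')/\tau_n+\rho|p'|\}.
\]
The first expression is semiconvex in $(y,p)$ and the second is semiconcave, uniformly in $n$. Hence (A3) holds. For large $\rho$ we have $\max_uf=\Theta_n(y,0)/\tau_n$, which is bounded, so (A1) and (A2) hold as well.

\step{Step 5: a condition for optimality.} Fix an initial state with $x_1=0$ and $x_2\in K$. Put $c:=\Psi(x_2)\in K'$ and
\[
v:=cx_2-g(c)=\max_{p_2}\{p_2x_2-g(p_2)\}.
\]
For an admissible control put $\xi_n:=X(2^{-n})$, $Y_n:=Y(2^{-n})$ and $P_n:=\nabla_x\bar F_n(\xi_n,Y_n)$. Let $c_n$ be the integral of $-f$ over the $n$th period. For every $p$,
\begin{equation}\label{EQfenchel}
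c_n\geq p\cdot(\xi_{n-1}-\xi_n)-\Theta_n(Y_{n-1},p),
\end{equation}
with equality when the velocity is $\nabla_p\Theta_n(Y_{n-1},p)/\tau_n$. Taking $p=P_{n-1}$, we get
\begin{align*}
D_n&:=F_n(\xi_n,Y_{n-1})+c_n-\bar F_{n-1}(\xi_{n-1},Y_{n-1})\\
&\geq F_n(\xi_n,Y_{n-1})+F_n^*(P_{n-1},Y_{n-1})-P_{n-1}\cdot\xi_n\geq0.
\end{align*}
Thus $D_n=0$ forces
\begin{equation}\label{EQrecursion}
P_{n-1}=\nabla_xF_n(\xi_n,Y_{n-1})=P_n+\nabla_xe_n(\xi_n,Y_{n-1})-\nabla_x\bar e_n(\xi_n,Y_n).
\end{equation}
Conversely, $D_n=0$ if the velocity is the one which gives equality in (\ref{EQfenchel}) for $p=\nabla_xF_n(\xi_n,Y_{n-1})$. Since $\E F_n(\xi_n,Y_{n-1})=\E\bar F_n(\xi_n,Y_n)$, summation gives
\begin{equation}\label{EQtelescope}
J\leq\E\Big(\bar F_n(\xi_n,Y_n)-\sum_{m>n}c_m\Big)-\sum_{m\leq n}\E D_m,
\end{equation}
with equality if $|\xi_0|\leq\rho$. Summing (\ref{EQfenchel}) over $m>n$ and using (\ref{EQpert}), we obtain, uniformly in $p$,
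\begin{equation}\label{EQearly}
\bar F_n(\xi_n,Y_n)-\sum_{m>n}c_m\leq\big[Q_n(\xi_n)+Q_n^*(p)-p\cdot\xi_n\big]+p_2x_2-g(p_2)+O(2^{-n}).
\end{equation}
The bracket vanishes at $p=\nabla Q_n(\xi_n)$. Letting $n\to\infty$ gives $J\leq v-\sum_m\E D_m$.

To approach $v$, fix $n$. In the periods $m>n$ use the velocities which give equality in (\ref{EQfenchel}) for $p=(0,c)$. In the remaining periods make $D_m=0$. By (\ref{EQpert}), the $p_1$-derivatives of $F_m^*$ and $\bar F_m^*$ at $(0,c)$ are bounded by $r_{m,1}\ell_{m,1}$. Hence the first coordinate of $\xi_n$ is $O(r_{n,1})$. The second is bounded and $g_n''\geq\gamma$, so $P_n$ is bounded. By (\ref{EQrecursion}), so are $P_{n-1},\ldots,P_0$, and with them all velocities and $\xi_0$. These bounds do not depend on $n$, $x_2\in K$, $y$ or $\rho$, and we fix $\rho$ larger than all of them.

For this control, (\ref{EQtelescope}) and (\ref{EQearly}) with $p=(0,c)$ are equalities, and the bracket is non-negative. So $J\geq v-O(2^{-n})$. The value is therefore $v$, and an optimal control must satisfy (\ref{EQrecursion}) for every $n\geq1$, almost surely.

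\step{Step 6: no adapted control satisfies the condition.} Suppose that (\ref{EQrecursion}) holds for all $n$. Then $|(P_{n-1}-P_n)_k|\leq2\ell_{n,k}$, so $P_n$ has a limit $P_\infty$. It is $\F_{0+}$-measurable and hence deterministic. Letting $n\to\infty$ in
\begin{equation}\label{EQxi}
\xi_n=\nabla Q_n^*\big(P_n-\nabla_x\bar e_n(\xi_n,Y_n)\big)
\end{equation}
shows that the second coordinate of $P_\infty$ is $c$. By (iii), $\chi_n=1$ near the second coordinate of $\xi_n$, and $\nabla Q_n^*$ is affine between $P_\infty$ and its argument in (\ref{EQxi}). Define the phases
\[
\phi_n:=(P_n-P_\infty)_{a(n)}/\ell_{n,a(n)}.
\]
Fix $n\geq1$, write $a:=a(n)$ and $k:=a(n-1)$, and let $z$ be the rescaled coordinates of $\xi_n$. By (\ref{EQxi}) and (\ref{EQaverage}),
\[
z_a=\beta_n+\phi_n+O(2^{-n})
\]
with $\beta_n$ deterministic. The $k$th coordinate of (\ref{EQrecursion}), together with (\ref{EQlink}) and (\ref{EQaverage}), gives
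\[
\phi_{n-1}=s_n(z_a+\lambda_a\omega_nY_{n-1})\,s_n'(z_k+\lambda_k\omega_nY_{n-1})+O(2^{-n}).
\]
Given $\F_{2^{-n}}$, both arguments are Gaussian with variance at least one. Outside an event of probability $O(2^{-n})$, both lie where $s_n$ has slope one and agrees with the identity modulo one. Off that event,
\[
\phi_{n-1}=\phi_n+\beta_n+\lambda_{a(n)}\omega_nY_{n-1}+O(2^{-n})\pmod1.
\]
Consequently the variables
\[
Z_n:=\exp\Big\{2\pi\mathrm i\Big(\phi_n+\sum_{m=1}^n\big(\beta_m+\lambda_{a(m)}\omega_mY_{m-1}\big)\Big)\Big\}
\]
satisfy $\E|Z_n-Z_{n-1}|=O(2^{-n})$. They converge in $L^1$ to an $\F_1$-measurable variable $Z$ with $|Z|=1$.

Let $\vartheta$ be a bounded function of $\alpha$ and of the increments of $W$ after time $2^{-j}$, and let $n>j$. The increment $Y_{n-1}-Y_n$ occurs in each of $Y_0,\ldots,Y_{n-1}$, so its coefficient in the sum defining $Z_n$ is at least $\omega_n$. It is independent of the pair formed by $\vartheta$ and the remaining factor of $Z_n$, because $\phi_n$ is $\F_{2^{-n}}$-measurable. Therefore
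\[
|\E(Z_n\vartheta)|\leq\exp(-2\pi^2\omega_n^2\tau_n)\,\|\vartheta\|_\infty\to0.
\]
As $j$ varies, these $\vartheta$ are dense in $L^2(\F_1)$. Hence $Z=0$, which contradicts $|Z|=1$.
\end{proof}

\end{document}
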